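# Pooling the Flips: Exploiting Unknown Locality in Simulators with Hard Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient of a simulator with randomized hard switches can be estimated by rerunning it with one switch flipped. Flipping all $N$ switches costs $N$ reruns. Sampling $M$ of them can add a mean-squared error of order $N^2/M$, even when each flip affects a single cell. We introduce PoolFlip, which perturbs many switches in every rerun and decodes each term of the loss separately.

Suppose the thresholds carry independent Gaussian noise of width $\sigma$, the margin gradients are bounded by $C_m$, and the simulator reports its loss as a sum of terms. Then $O(\log^2N)$ expected reruns and one backward pass give an unbiased gradient of the noise-averaged loss. Its mean-squared distance from the estimate that flips all $N$ switches is $O(\log^2N)\,(C_m/\sigma)^2\,\mathcal Q$. The quantity $\mathcal Q$ measures how much the loss terms respond to the same switches. It is defined through single flips alone, and it is $O(N)$ when their effects are bounded and sufficiently local. The method is not told which switches affect which terms, and simultaneous flips may interact arbitrarily.

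Among methods that observe only the loss terms, this trade-off between error and reruns is worst-case optimal up to logarithmic factors. Every method that observes only the total loss is worse by a factor of $N$ in the worst case, again up to logarithms.

## 1 Introduction

Hybrid simulators place learnable components inside physical solvers. Many such solvers contain hard switches, which decide whether a line trips, a cell ignites or a patch of tissue activates. Automatic differentiation misses the effect of changing these decisions. Gao et al. (2026) recover it with EventFlip, which randomizes the thresholds, flips one sampled switch, and replays the solver to measure the change in the loss.

This estimate lacks a useful property of backpropagation. A backward pass collects a signal from every cell, so a larger domain supplies more information. A flip branch also simulates the whole domain, but it returns information about one switch. Its relative error need not decrease as the domain grows. Gao et al. name the use of spatiotemporal locality as their first direction for future work.

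With a known sparse dependency graph, distant switches could simply be flipped together. Such a graph is often unavailable. An implicit solve couples all cells, a long window connects most of a network, and the route of a cascade depends on the state. Flips may still have local effects on most trajectories. Treating them as exactly local, however, introduces bias.

We show that this locality can be exploited without knowing it and without bias. PoolFlip assigns a binary codeword to each switch and uses the codewords to decide which thresholds are redrawn in each rerun. A loss term that responds to only one redrawn threshold displays that switch's codeword across the reruns. Different terms identify different switches from the same reruns. A telescoping sum over pool sizes corrects all decoding errors in expectation.

The main difficulty is the variance of these corrections. All terms are decoded from the same nonlinear runs, so their errors are dependent. We prove that the effects of single flips control this dependence for every simulator.

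The paper makes three contributions.

- **Method and theory.** For any square-integrable loss terms of $N$ independent random inputs, $O(\log^2N)$ expected reruns estimate the effects of all $N$ single redraws without bias. Their weighted sum has mean-squared error $O(\log N)\,\mathcal Q$ for all vector weights of norm at most one (Theorem 2). This gives the gradient estimator of the abstract (Theorem 3).
- **Locality.** We bound $\mathcal Q$ under conditions that allow unbounded interaction range or state-dependent geometry (Proposition 1). When $\mathcal Q=O(N)$ and $C_m/\sigma$ is fixed, the added error for the loss divided by $N$ is $O(\log^2N/N)$.
- **Lower bounds.** In a black-box model with $M$ runs, the rate $\mathcal Q/M$ is optimal up to logarithms, and observing only the total loss forces the rate $N\mathcal Q/M$. An error within polylogarithmic factors of $\mathcal Q$ requires $\Omega(\log N)$ runs (Theorem 5).

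## 2 Related Work

**Gradients through discrete events.** Smoothed perturbation analysis (Gong and Ho, 1987) and local expectation gradients (Titsias and Lázaro-Gredilla, 2015) write the gradient as a sum of single-event differences. Stochastic automatic differentiation (Arya et al., 2022), bitflip-1 (Kunes et al., 2023) and EventFlip sample from this sum. GradInf (Arya et al., 2026) reduces the variance by applying inference algorithms to a transformed program. Karaca (2026) points out that single-path and score-function estimators do not average over a population, while finite differences do so at two runs per parameter. That paper obtains averaging for mean-field systems by a linearization that is biased at finite size. Our estimator is unbiased and uses only reruns to measure the flips. Its gain is in the complementary regime of local interactions.

**Locality and sparse recovery.** Known dependency structure underlies compressed Jacobian evaluation (Curtis et al., 1974), scalable policy gradients on networks (Qu et al., 2020) and locality-aware simultaneous perturbation (Gong and Hu, 2026). Compressed sensing handles unknown sparse gradients of smooth functions, where small perturbations act almost linearly (Borkar et al., 2015; Qiu and Tong, 2024). A flip cannot be made small. We know of no earlier unbiased estimator for discrete events that averages over an unknown interaction structure with polylogarithmically many runs.

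**Tools.** Subsampling at geometric rates and identifying an isolated coordinate by a codeword come from sketching (Indyk and Woodruff, 2005; Gilbert et al., 2012). Comparing a sample with its two halves comes from antithetic multilevel Monte Carlo (Giles and Szpruch, 2014; Blanchet and Glynn, 2015). Random walks have been used to find influential edges of a single Boolean function (Ron et al., 2011; Chakrabarty and Seshadhri, 2018). The new step is a joint bound on the decoding errors of many nonlinear outputs (Lemma A.3).

## 3 Method

### 3.1 Problem Formulation

We use the randomized model of Gao et al. A training window has $N\ge2$ events in temporal order. Event $e$ has a margin $m_e$, which depends on the parameters $\theta\in\mathbb R^d$ and on the earlier switch values. Its switch value is
$$
b_e=\mathbf 1[m_e\ge\sigma\xi_e],\qquad \xi_e\sim\mathcal N(0,1)\ \text{i.i.d.}
$$
The simulator reports loss terms $\ell_1,\dots,\ell_n$, for example one squared error per cell and step. The objective is $J_\sigma(\theta)=\mathbb E\sum_i\ell_i$.

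For every fixed switch history, we assume that margins and loss terms are continuously differentiable in $\theta$. We write $\nabla^{\rm path}_\theta$ for the derivative at fixed history and assume $\|\nabla^{\rm path}_\theta m_e\|\le C_m$. Norms without subscripts are Euclidean, and $C,c>0$ denote absolute constants.

Let $\Delta_e$ be the loss with switch $e$ forced on minus the loss with it forced off, with all other noise shared. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $\kappa_\sigma(m)=\phi(m/\sigma)/\sigma$. The *all-flips estimate* is
$$
g_{\rm all}=g_{\rm path}+\sum_{e=1}^Nv_e,\qquad v_e=\kappa_\sigma(m_e)\,\Delta_e\,\nabla^{\rm path}_\theta m_e, \tag{1}
$$
where $g_{\rm path}=\nabla^{\rm path}_\theta\sum_i\ell_i$. It satisfies $\mathbb E\,g_{\rm all}=\nabla J_\sigma$ (Gao et al., 2026, Propositions 1 and 2) and costs $N$ reruns.

EventFlip replaces the sum by an average of $M$ terms $v_e/\pi_e$, with $e$ drawn from a distribution $\pi$. By Cauchy–Schwarz, every full-support $\pi$ adds variance at least
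$$
\frac1M\Big[\Big(\sum_e\|v_e\|\Big)^2-\Big\|\sum_ev_e\Big\|^2\Big].
$$
This holds even if $\pi$ is chosen with knowledge of all $v_e$. For example, take $m_e=\theta=0$ and $\ell_e=\pm b_e$, with three quarters of the signs positive. The added variance is at least $\frac34\kappa_\sigma(0)^2N^2/M$, although the switches do not interact.

### 3.2 Theoretical Foundation

Let $\xi'$ be an independent copy of $\xi$. For $S\subseteq[N]$, let $F_i(S)$ be the value of $\ell_i$ in the run that uses $\xi'_e$ for $e\in S$ and $\xi_e$ elsewhere. One rerun returns $F_i(S)$ for all $i$. The effects of a single redraw are
$$
\delta_{ie}=F_i(\{e\})-F_i(\emptyset),\qquad a_{ie}=|\delta_{ie}|,\qquad \delta_e=\sum_i\delta_{ie}.
$$
A redraw either flips switch $e$ or changes nothing.

We measure the response shared by terms $i$ and $j$, and the total response of term $i$, by
$$
R_{ij}=\sum_e\sqrt{a_{ie}a_{je}},\qquad R_i=R_{ii},\qquad r_i=\|R_i\|_{L^2}.
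$$
The *overlap* of the simulator is
$$
\mathcal Q=\inf_{\lambda\in(0,\infty)^n}\ \sum_ir_i\,\|O_i\|_{L^2},\qquad O_i=\sum_j\frac{\lambda_j}{\lambda_i}R_{ij}. \tag{2}
$$
The weights $\lambda$ balance terms of different sizes and appear only in the analysis. In the example above, $\mathcal Q=N/2$.

**Proposition 1 (Overlap and locality).** Omit terms with $r_i=0$.

(a) The numbers $\omega_{ij}=\|R_{ij}\|_{L^2}/\sqrt{r_ir_j}$ lie in $[0,1]$, and $\mathcal Q\le\sum_{i,j}\omega_{ij}r_ir_j$.

(b) Suppose $a_{ie}\le B$ for all $i,e$. Let $N_i$ be the random number of pairs $(e,j)$ such that redrawing $e$ changes both term $i$ and term $j$. Then $\mathcal Q\le B^2\sum_i\mathbb EN_i^2$.

(c) Suppose $\|a_{ie}\|_{L^2}\le A_{ie}$, and let $\rho_i=\sum_eA_{ie}$. Then
$$
\mathcal Q\le\Gamma(A):=\sum_e\Big(\sum_i\sqrt{A_{ie}\rho_i}\Big)^2.
$$

Part (a) shows that $\mathcal Q$ never exceeds the squared total response $(\sum_ir_i)^2$, and that two terms contribute only to the extent that they share switches.

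Part (b) needs no geometry. It gives $\mathcal Q=O(N)$ when $n=O(N)$ and $B$ and $\mathbb EN_i^2$ are bounded. This allows every switch to reach every term on some trajectory.

For part (c), place events and terms at points $x_e,x_i\in\mathbb Z^D$ of space-time, with boundedly many at each point. Suppose $A_{ie}=O((1+|x_i-x_e|)^{-\alpha})$. Summation gives $\mathcal Q=O(N)$ for $\alpha>2D$, and $\mathcal Q=O(Nn^{2-\alpha/D})$ for $D<\alpha<2D$. Appendix A.1 proves exponential decay for weakly coupled solvers, uniformly in the domain size and window length.

### 3.3 PoolFlip

**Coded reruns.** Let $h=\lceil16\ln N\rceil$. On $\mathbb R^h$, write $\langle y,z\rangle=\frac1h\sum_sy_sz_s$ and $|y|_{\rm av}=\frac1h\sum_s|y_s|$. Fix codewords $z_1,\dots,z_N\in\{\pm1\}^h$ with $|\langle z_e,z_f\rangle|\le\frac12$ for $e\ne f$ (Lemma A.1). Define the probe sets $P_s^\pm=\{e:z_e(s)=\pm1\}$.

A pool $T\subseteq[N]$ is measured with $2h$ reruns, which give each term the signal
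$$
y_i(T)_s=F_i(T\cap P_s^+)-F_i(T\cap P_s^-),\qquad s=1,\dots,h.
$$
For a singleton pool, $y_i(\{e\})=\delta_{ie}z_e$.

**Decoding.** Define $\Psi:\mathbb R^h\to\mathbb R^N$ by
$$
\Psi_e(y)=\operatorname{sgn}(t_e)\,\big(|t_e|-4\,|y-t_ez_e|_{\rm av}\big)_+,\qquad t_e=\langle y,z_e\rangle. \tag{3}
$$
It credits event $e$ when the signal is close to a multiple of $z_e$, and the credit falls continuously to zero as the fit worsens. The decoded pool is $H(T)=\sum_i\Psi(y_i(T))$.

**Removing the bias.** Let $\Lambda=\lceil\log_2N\rceil$ and $\varepsilon_k=2^{-k}$. A pool of rate $\varepsilon$ contains each event independently with probability $\varepsilon$. Independently of each other and of the noise, draw $T_0$ at rate $\frac12$ and $T_k$ at rate $\varepsilon_k$ for $1\le k\le\Lambda$. For $1\le k<\Lambda$, split $T_k$ into $T_k'$ and $T_k''$ by independent fair coins. With $\chi_e$ the $e$-th unit vector, set
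$$
\widehat\delta=2H(T_0)+\sum_{k=1}^{\Lambda-1}\frac{H(T_k')+H(T_k'')-H(T_k)}{\varepsilon_k}+\frac{\sum_{e\in T_\Lambda}\delta_e\chi_e-H(T_\Lambda)}{\varepsilon_\Lambda}. \tag{4}
$$
This measures $3\Lambda-1$ pools and makes $|T_\Lambda|$ single redraws, where $\mathbb E|T_\Lambda|\le1$. The expected number of reruns is at most $6\Lambda h$. They are all specified in advance and can run in parallel.

**Theorem 2 (All single effects from pooled reruns).** Let $\xi_1,\dots,\xi_N$ be any independent random inputs, and let $\ell_1,\dots,\ell_n$ be any square-integrable functions of them. Then $\mathbb E[\widehat\delta_e\mid\xi,\xi']=\delta_e$ for every $e$. Moreover, for all vectors $w_e=w_e(\xi,\xi')\in\mathbb R^d$ with $\|w_e\|\le W$,
$$
\mathbb E\Big\|\sum_e(\widehat\delta_e-\delta_e)\,w_e\Big\|^2\le C\,(\log N)\,W^2\mathcal Q .
$$

Some of the reruns redraw a constant fraction of all thresholds, yet the bound involves only single redraws. This is possible because each rerun has the same law as the base run. A long sequence of redraws is therefore a sequence of single redraws at typical states.

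**The gradient estimate.** Set $\tau=2\sqrt{\ln N}$ and $\mathcal B=\{e:|m_e|<\tau\sigma\}$. Let $p_e$ be the probability, given $\xi$, that a redraw flips event $e$. It equals $1-\Phi(m_e/\sigma)$ if $b_e=1$ and $\Phi(m_e/\sigma)$ otherwise. Draw one further event $e^*$ uniformly, and measure it with an ordinary flip branch if it lies outside $\mathcal B$. The PoolFlip estimate is
$$
\widehat g=g_{\rm path}+\sum_{e\in\mathcal B}\widehat\delta_e\,\frac{(1-2b_e)\,\kappa_\sigma(m_e)}{p_e}\,\nabla^{\rm path}_\theta m_e+N\,\mathbf 1[e^*\notin\mathcal B]\,v_{e^*}. \tag{5}
$$
As in EventFlip, this is the path derivative of the loss plus a linear combination of base-run margins with frozen coefficients. One backward pass computes it.

**Theorem 3 (Gradients through hard switches).** For every simulator in Section 3.1, the estimate (5) uses $O(\log^2N)$ reruns in expectation and satisfies $\mathbb E[\widehat g\mid\xi]=g_{\rm all}$. Hence it is unbiased for $\nabla J_\sigma$. Its variance exceeds that of $g_{\rm all}$ by
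$$
\mathbb E\|\widehat g-g_{\rm all}\|^2\le C\,(\log^2N)\,\frac{C_m^2}{\sigma^2}\,\mathcal Q .
$$
With an expected budget of $M\ge C\log^2N$ reruns, averaging independent repetitions on the same base run reduces this excess to $O(\log^4N)\,C_m^2\mathcal Q/(\sigma^2M)$.

Neither the number of reruns nor the bound depends on $d$.

**Solvers without derivatives.** Theorem 2 also applies when $\theta$ acts only through a policy. Suppose $\xi_e$ generates an action from a finite set, with positive differentiable probabilities and with score $s_e$ satisfying $\|s_e\|\le W$. The run with $e$ redrawn does not involve $\xi_e$, and $s_e$ has mean zero over $\xi_e$. Thus $-\sum_e\delta_es_e$ has the same mean as the score-function gradient. Taking $w_e=-s_e$ gives an unbiased policy gradient with added variance $O(\log N)W^2\mathcal Q$, without differentiating the solver.

**The noise-free variant.** EventFlip-Hard evaluates (1) at $\xi\equiv0$ and restricts the sum to a threshold band $\mathcal B^h$. Call the resulting vector $g_{\rm hard}$. For this variant, let $F_i(S)$ be term $i$ when the events in $S$ are forced opposite to their base values and all others follow the hard rule.

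**Proposition 4 (Pooling without threshold noise).** With $\widehat\delta$ computed from these runs,
$$
g_{\rm path}+\sum_{e\in\mathcal B^h}\widehat\delta_e\,(1-2b_e)\,\kappa_\sigma(m_e)\,\nabla^{\rm path}_\theta m_e
$$
is unbiased for $g_{\rm hard}$. If $|F_i(S\triangle\{e\})-F_i(S)|\le A_{ie}$ for all $S$, its variance is at most $C(\log N)(C_m/\sigma)^2\,\Gamma(A)$.

This hypothesis concerns all sets $S$, so it is stronger than a condition on single flips. Theorem 5(d) shows that single flips do not suffice here.

## 4 Optimality and Mechanism Analysis

An *$M$-run method* knows the margin functions and knows that the loss terms depend on $\theta$ only through the switches. It chooses $M\ge1$ switch histories and observes their loss terms. It may be adaptive, randomized and biased, and it has no other access to the loss.

In parts (a)–(c) below, the error is the mean-squared error for $\nabla J_\sigma$. The simulators in those parts have $C_m=1$ and $g_{\rm all}=\nabla J_\sigma$ exactly, so the error is the quantity bounded in Theorem 3.

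**Theorem 5 (Lower bounds).** Fix an $M$-run method.

(a) If $N\ge2Mn$, some simulator with $N$ events, $n$ terms and $\mathcal Q>0$ forces error at least $\mathcal Q/(8\pi\sigma^2M)$.

(b) If $N\ge2M$ and the method observes only the total loss, some simulator with $n=N$ and $\mathcal Q>0$ forces error at least $N\mathcal Q/(8\pi\sigma^2M)$.

(c) If $N$ is sufficiently large and $M\le\frac12\log_2N$, some simulator with $n=N$ and $\mathcal Q\le N/2$ forces error at least $cN^{3/2}/(\sigma^2\log N)$.

(d) If $N\ge2M$ and $\mathcal B^h$ contains the events with $|m_e|\le\sigma$, some noise-free simulator with $C_m=1$ forces error at least $cN\,\Gamma(A)/(\sigma^2M)$ for $g_{\rm hard}$. Here $A\neq0$ is the matrix of absolute single-flip effects on the base run.

Parts (a) and (b) also hold when $M$ bounds only the expected number of runs.

**The rate.** Part (a) matches Theorem 3 up to a factor $O(\log^4N)$. Part (c) shows that a constant number of runs cannot give an error within polylogarithmic factors of $\mathcal Q$.

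**Separate loss terms.** Part (b) covers adaptive searches for influential switches, group tests and learned baselines, provided they use only the total loss. None of them can attain Theorem 3.

**Threshold noise.** By part (d), local single flips do not make the noise-free update cheap to estimate. Threshold noise therefore has a second role beyond smoothing the objective: it makes single flips representative of what happens when many switches change together.

## 5 Discussion and Conclusion

For a simulator with threshold noise and overlap $O(N)$, polylogarithmically many reruns reproduce the all-flips gradient without bias and with added variance $O(N)$, at fixed $C_m/\sigma$. The reruns need only accept a threshold-noise field and return the loss terms before summation.

The result has several limits. It bounds the variance added to $g_{\rm all}$, and $g_{\rm all}$ may itself fluctuate strongly. It provides no averaging when all terms respond to the same switches. It does not address the gap between $J_\sigma$ and the noise-free loss. The constants are large and unoptimized, and we report no experiments, so we claim no speedup at the benchmark sizes of Gao et al. Finally, the number of reruns needed for an error within polylogarithmic factors of $\mathcal Q$ lies between orders $\log N$ and $\log^2N$, and we leave this gap open.

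## A Theory and algorithm

Appendix A.1 proves Proposition 1. Appendices A.2 and A.3 analyze the decoder and the interference between redraws. Appendix A.4 deduces the upper bounds, and Appendix A.5 proves the lower bounds. We abbreviate $S\cup\{e\}$ to $S\cup e$, and likewise for other set operations.

### A.1 Overlap and locality

*Proof of Proposition 1.* For (a), Cauchy–Schwarz gives $R_{ij}^2\le R_iR_j$ and then $\mathbb ER_{ij}^2\le r_ir_j$. Take $\lambda_i=\sqrt{r_i}$ in (2) and apply Minkowski's inequality.

For (b), take $\lambda_i=1$. Then $R_i\le O_i\le BN_i$.

For (c), we have $r_i\le\rho_i$ and
$$
\|R_{ij}\|_{L^2}\le\sum_e(\mathbb E\,a_{ie}a_{je})^{1/2}\le\sum_e\sqrt{A_{ie}A_{je}}.
$$
Taking $\lambda_i=\sqrt{\rho_i}$ gives $\mathcal Q\le\sum_{i,j,e}\sqrt{\rho_i\rho_jA_{ie}A_{je}}=\Gamma(A)$. ∎

**Weakly coupled solvers.** Place events and terms in $\mathbb Z^D$ as in Section 3.2. Suppose that for some $\eta>0$, some $K_{fg}\ge0$ and all switch histories $\beta,\beta'$,
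$$
|m_f(\beta)-m_f(\beta')|\le\sum_{g<f}K_{fg}|\beta_g-\beta'_g|,\qquad\sum_{g<f}K_{fg}\,\mathrm e^{\eta|x_f-x_g|}\le\sigma\sqrt{2\pi},
$$
$$
|\ell_i(\beta)-\ell_i(\beta')|\le B\sum_f\mathrm e^{-\eta|x_i-x_f|}\,|\beta_f-\beta'_f|.
$$
We use the standard Dobrushin recursion. Let $q_f$ be the probability that redrawing $e$ changes switch $f$. Then $q_f=0$ for $f<e$, and $q_e\le1$. For $f>e$, the shared threshold $\sigma\xi_f$ is independent of the two margins and has density at most $1/(\sigma\sqrt{2\pi})$. Hence $q_f\le\sum_{g<f}K_{fg}q_g/(\sigma\sqrt{2\pi})$, and induction gives $q_f\le\mathrm e^{-\eta|x_f-x_e|}$. Therefore
$$
\|a_{ie}\|_{L^2}\le B\sum_f\mathrm e^{-\eta|x_i-x_f|}\sqrt{q_f}\le B\,\mathrm e^{-\eta|x_i-x_e|/2}\sum_f\mathrm e^{-\eta|x_i-x_f|/2}.
$$
The last sum is bounded, so Proposition 1(c) gives $\mathcal Q=O(N)$. The constant depends only on $B$, $\eta$, $D$ and the bound on the number of events and terms at a point.

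### A.2 A Lipschitz decoder

**Lemma A.1.** The codewords of Section 3.3 exist. The decoder satisfies $\Psi(tz_e)=t\chi_e$ for all $t\in\mathbb R$ and all $e$, and
$$
|\Psi(y)-\Psi(y')|_1\le9\,|y-y'|_{\rm av}.
$$

*Proof.* For independent uniform codewords, Hoeffding's inequality gives $\Pr(|\langle z_e,z_f\rangle|>\frac12)\le2\mathrm e^{-h/8}\le2/N^2$. A union bound over the $N(N-1)/2$ pairs proves existence.

At most one coordinate of $\Psi(y)$ is nonzero. Indeed, suppose coordinates $e\ne f$ are both nonzero. Then (3) and the triangle inequality give
$$
|t_ez_e-t_fz_f|_{\rm av}<\tfrac14(|t_e|+|t_f|).
$$
The two codewords agree in at least a quarter of the positions and disagree in at least a quarter. So $t_ez_e$ and $t_fz_f$ have opposite signs in at least a quarter of the positions, which is a contradiction. Since $\Psi_e(tz_e)=t$ and $\Psi(0)=0$, we obtain $\Psi(tz_e)=t\chi_e$.

With respect to $|\cdot|_{\rm av}$, the function $t_e$ is 1-Lipschitz and $|y-t_ez_e|_{\rm av}$ is 2-Lipschitz. Thus each $\Psi_e$ is 9-Lipschitz. This proves the inequality unless $\Psi(y)$ and $\Psi(y')$ have different nonzero coordinates.

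In that case, the sets $\{\Psi_e\ne0\}$ are disjoint and open, so they cannot cover the segment from $y$ to $y'$. Choose a point of the segment where $\Psi=0$, and add the bounds for the two subsegments. ∎

**Cost of decoding.** Our theorems count reruns. Evaluating (3) directly searches all codewords, but this can be avoided. Take a code of length $h'=O(\log N)$ that corrects a fixed fraction $\zeta\in(0,\frac12)$ of errors in linear time (Spielman, 1996). Prefix each word with $h'$ ones, and replace the constant 4 in (3) by $2/\zeta$. Lemma A.1 then holds with a larger absolute constant, and so do the bounds below.

If $\Psi_e(y)\ne0$, fewer than $\zeta h'$ signs of $y$ differ from those of $t_ez_e$. The prefix determines the sign of $t_e$, and decoding the remaining signs determines $e$. Each signal therefore takes $O(h')$ operations, the same order as reading it.

### A.3 Interference between redraws

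Fix $\lambda\in(0,\infty)^n$. For $S\subseteq[N]$, define
$$
a_{ie}(S)=|F_i(S\triangle e)-F_i(S)|,\qquad R_i(S)=\sum_ea_{ie}(S),\qquad G_{ie}(S)=\sum_j\frac{\lambda_j}{\lambda_i}\sqrt{a_{ie}(S)\,a_{je}(S)}.
$$
Then $G_{ie}(S)=G_{ie}(S\triangle e)$ and $\sum_eG_{ie}(\emptyset)=O_i$. For any numbers $I_i\ge0$, Cauchy–Schwarz gives
$$
\Big(\sum_i\sqrt{a_{ie}(S)I_i}\Big)^2\le\Big(\sum_j\lambda_j\sqrt{a_{je}(S)}\Big)\Big(\sum_i\frac{\sqrt{a_{ie}(S)}}{\lambda_i}I_i\Big)=\sum_iG_{ie}(S)\,I_i. \tag{A.1}
$$
Take $S=\emptyset$ and $I_i=a_{ie}\le R_i$, and sum over $e$. This gives $\sum_e\delta_e^2\le\sum_iO_iR_i$. Since $\lambda$ is arbitrary,
$$
\sum_e\mathbb E\,\delta_e^2\le\mathcal Q. \tag{A.2}
$$

Exchanging $\xi_e$ and $\xi'_e$ for all $e$ in a fixed set $S_0$ preserves the law of $(\xi,\xi')$. Hence the whole family of runs is stationary:
$$
\big(F_i(S\triangle S_0)\big)_{i,S}\ \overset{\rm law}=\ \big(F_i(S)\big)_{i,S}. \tag{A.3}
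$$

**Lemma A.2 (Interference).** Fix $V\subseteq[N]$, and let $T$ be a pool of rate $\varepsilon\le\frac12$, independent of the noise. For every $i$,
$$
\sum_e\mathbb E\Big[G_{ie}(\emptyset)\,\big|F_i((T\cap V)\setminus e)-F_i(\emptyset)\big|\Big]\le4\varepsilon\,r_i\,\|O_i\|_{L^2}.
$$

*Proof.* Give the events independent uniform times $u_f\in[0,1]$, and put $U_t=\{f\in V:u_f\le t\}$. We may take $T\cap V=U_\varepsilon$. Adding the elements of $U_\varepsilon\setminus e$ in time order gives
$$
|F_i(U_\varepsilon\setminus e)-F_i(\emptyset)|\le\sum_{f\in V\setminus e}\mathbf 1[u_f\le\varepsilon]\;a_{if}(U_{u_f}\setminus\{e,f\}).
$$
The mean of the right side over $u$ is
$$
\int_0^\varepsilon\sum_{f\in V\setminus e}\mathbb E_u\,a_{if}(U_t\setminus\{e,f\})\,dt.
$$
For $t\le\frac12$, the event $\{e,f\notin U_t\}$ has probability at least $\frac14$ and is independent of $U_t\setminus\{e,f\}$. On this event, $U_t\setminus\{e,f\}=U_t$. Thus $\mathbb E_u\,a_{if}(U_t\setminus\{e,f\})\le4\,\mathbb E_u\,a_{if}(U_t)$, and
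$$
\mathbb E_u|F_i(U_\varepsilon\setminus e)-F_i(\emptyset)|\le4\int_0^\varepsilon\mathbb E_uR_i(U_t)\,dt.
$$
The right side does not depend on $e$. The sum in the lemma is therefore at most $4\int_0^\varepsilon\mathbb E[O_iR_i(U_t)]\,dt$. By (A.3), $\|R_i(U_t)\|_{L^2}=r_i$, and Cauchy–Schwarz completes the proof. ∎

Define the *defect* of event $e$ in a pool $T$ by
$$
E_e(T)=H(T\cup e)-H(T\setminus e)-\delta_e\chi_e.
$$
It measures how far the effect of adding $e$ differs from its effect in an empty pool. It does not depend on whether $e\in T$.

**Lemma A.3 (Joint decoding error).** Let $C_0=8\cdot54^2$. For a pool $T$ of rate $\varepsilon\le\frac12$, independent of the noise,
$$
\sum_e\mathbb E\,|E_e(T)|_1^2\le C_0\,\varepsilon\,\mathcal Q.
$$

*Proof.* Fix $e$ and write $T^\circ=T\setminus e$. Let $P,P'$ be independent random sets. Each is chosen as $\emptyset$ with probability $\frac13$, and as each of the $2h$ probe sets $P_s^\pm$ with probability $\frac1{3h}$. For each term, define
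$$
\begin{aligned}
X_i&=\big|\Psi(y_i(T^\circ\cup e))-\Psi(y_i(T^\circ))-\delta_{ie}\chi_e\big|_1,\\
\alpha_i(P)&=a_{ie}(T^\circ\cap P),\\
I_i(P,P')&=\big|F_i(T^\circ\cap P)-F_i(T^\circ\cap P')\big|+\big|F_i((T^\circ\cap P)\cup e)-F_i((T^\circ\cap P')\cup e)\big|.
\end{aligned}
$$
Put $\bar\alpha_i=\mathbb E_P\,\alpha_i(P)$ and $\bar I_i(P)=\mathbb E_{P'}I_i(P,P')$. The function $I_i$ is symmetric and satisfies the triangle inequality. Also $|\alpha_i(P)-\alpha_i(P')|\le I_i(P,P')$, so
$$
\alpha_i(P)-\bar\alpha_i\le\bar I_i(P). \tag{A.4}
$$

*Step 1: the defect is small if $e$ has little effect.* Adding $e$ changes coordinate $s$ of the signal by $\pm\alpha_i(P_s^{z_e(s)})$. By Lemma A.1,
$$
X_i\le\frac9h\sum_s\alpha_i\big(P_s^{z_e(s)}\big)+\alpha_i(\emptyset)\le27\,\bar\alpha_i. \tag{A.5}
$$

*Step 2: the defect is small if the other events have little effect.* Since $\delta_{ie}\chi_e=\Psi(\delta_{ie}z_e)$ and $\Psi(0)=0$,
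$$
X_i\le9\,|y_i(T^\circ\cup e)-\delta_{ie}z_e|_{\rm av}+9\,|y_i(T^\circ)|_{\rm av}.
$$
Coordinate $s$ of the first vector has absolute value at most $I_i(P_s^+,\emptyset)+I_i(P_s^-,\emptyset)$. That of the second is at most $I_i(P_s^+,P_s^-)$. For any $P$, the triangle inequality bounds the sum of these three quantities by
$$
2\big[I_i(P,P_s^+)+I_i(P,P_s^-)+I_i(P,\emptyset)\big].
$$
Averaging over $s$ gives
$$
X_i\le54\,\bar I_i(P)\qquad\text{for every }P. \tag{A.6}
$$

*Step 3: combining the two bounds.* We claim that
$$
X_i\le54\,\mathbb E_P\sqrt{\alpha_i(P)\,\bar I_i(P)}. \tag{A.7}
$$
Assume $X_i>0$, so that $\bar\alpha_i>0$. For every $P$,
$$
\bar I_i(P)\ge\frac{X_i}{108\,\bar\alpha_i}\,\alpha_i(P).
$$
If $\alpha_i(P)\le2\bar\alpha_i$, this follows from (A.6). Otherwise (A.4) gives $\bar I_i(P)\ge\alpha_i(P)/2$, while (A.5) gives $X_i/(108\bar\alpha_i)\le\frac14$. Consequently,
$$
\mathbb E_P\sqrt{\alpha_i(P)\,\bar I_i(P)}\ge\sqrt{X_i\bar\alpha_i/108}\ge X_i/54,
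$$
where the last inequality uses (A.5) again.

*Step 4: summing over terms and events.* We have $|E_e(T)|_1\le\sum_iX_i$. Applying (A.7), Jensen's inequality and (A.1) gives
$$
|E_e(T)|_1^2\le54^2\;\mathbb E_{P,P'}\sum_iG_{ie}(T^\circ\cap P)\,I_i(P,P'). \tag{A.8}
$$
Condition on $T,P,P'$. Apply (A.3) with $S_0=T^\circ\cap P$ for the first summand of $I_i$, and with $S_0=(T^\circ\cap P)\cup e$ for the second. Because $G_{ie}(S)=G_{ie}(S\triangle e)$, both have the same expectation, and
$$
\mathbb E_{\xi,\xi'}\big[G_{ie}(T^\circ\cap P)\,I_i(P,P')\big]=2\,\mathbb E_{\xi,\xi'}\Big[G_{ie}(\emptyset)\,\big|F_i(T^\circ\cap(P\triangle P'))-F_i(\emptyset)\big|\Big].
$$
The law of $(P,P')$ does not depend on $e$. We can therefore sum over $e$ at fixed $(P,P')$ and apply Lemma A.2 with $V=P\triangle P'$. This yields
$$
\sum_e\mathbb E|E_e(T)|_1^2\le54^2\cdot8\,\varepsilon\sum_ir_i\|O_i\|_{L^2}.
$$
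Take the infimum over $\lambda$. ∎

### A.4 Unbiasedness and variance

We use the following form of the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1). Let $Z$ be a square-integrable function of independent labels, and let $Z_e$ be any square-integrable function of all labels except the $e$-th. Then
$$
\mathbb E\|Z-\mathbb EZ\|^2\le\sum_e\mathbb E\|Z-Z_e\|^2.
$$
The vector form follows from the scalar form by summing over coordinates.

*Proof of Theorem 2.* Condition on $(\xi,\xi')$. Let $\mu_k$ be the mean of $H(T)/\varepsilon_k$ for a pool of rate $\varepsilon_k$. Each of $T_k'$ and $T_k''$ has rate $\varepsilon_{k+1}$. The first term of (4) thus has mean $\mu_1$, the $k$-th middle term has mean $\mu_{k+1}-\mu_k$, and the last has mean $(\delta_e)_e-\mu_\Lambda$. These means sum to $(\delta_e)_e$.

Write $\mathsf Wx=\sum_ex_ew_e$, so that $\|\mathsf Wx\|\le W|x|_1$. The terms of (4) are conditionally independent, so the variances of their images under $\mathsf W$ add. For each term, the label of $e$ records whether it belongs to the pool and, where relevant, to which half. Apply Efron–Stein with $Z_e$ obtained by deleting $e$ from the pool, and then average over $(\xi,\xi')$.

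For a middle term, $Z-Z_e$ vanishes unless $e\in T_k$, which has probability $\varepsilon_k$. If $e\in T_k'$, then
$$
Z-Z_e=\mathsf W\big[E_e(T_k')-E_e(T_k)\big]/\varepsilon_k,
$$
and the case $e\in T_k''$ is symmetric. The defects are independent of the label of $e$. Lemma A.3 bounds the contribution of this term by
$$
\frac{2W^2}{\varepsilon_k}\Big(C_0\frac{\varepsilon_k}2+C_0\varepsilon_k\Big)\mathcal Q=3C_0W^2\mathcal Q.
$$

For the last term, $Z-Z_e=-\mathbf 1[e\in T_\Lambda]\,\mathsf WE_e(T_\Lambda)/\varepsilon_\Lambda$. Its contribution is at most $C_0W^2\mathcal Q$.

For the first term, $Z-Z_e=2\cdot\mathbf 1[e\in T_0]\,\mathsf W[E_e(T_0)+\delta_e\chi_e]$. By Lemma A.3 and (A.2), its contribution is at most $(2C_0+4)W^2\mathcal Q$.

The total is at most $(3C_0\Lambda+4)W^2\mathcal Q$. ∎

*Proof of Theorem 3.* For $z\ge0$, the function $\Phi(-z)-\phi(z)/(1+z)$ has derivative $-z\phi(z)/(1+z)^2\le0$ and tends to zero, so it is nonnegative. Put $\zeta_e=|m_e|/\sigma$. Since $p_e\ge\Phi(-\zeta_e)$,
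$$
\phi(\zeta_e)\le(1+\zeta_e)\,p_e. \tag{A.9}
$$
Let $w_e$ be the vector multiplying $\widehat\delta_e$ in (5), with $w_e=0$ outside $\mathcal B$. By (A.9), $\|w_e\|\le W:=(1+\tau)C_m/\sigma$.

Given $\xi$, the variable $\delta_e$ depends only on $\xi'_e$. It equals $(1-2b_e)\Delta_e$ with probability $p_e$ and is zero otherwise. Hence $\mathbb E[\delta_ew_e\mid\xi]=v_e$ for $e\in\mathcal B$. Now write
$$
\widehat g-g_{\rm all}=\sum_e(\widehat\delta_e-\delta_e)w_e+\sum_{e\in\mathcal B}(\delta_ew_e-v_e)+\Big(N\mathbf 1[e^*\notin\mathcal B]\,v_{e^*}-\sum_{e\notin\mathcal B}v_e\Big).
$$
Each part has mean zero given $\xi$, which proves $\mathbb E[\widehat g\mid\xi]=g_{\rm all}$. The parts are orthogonal, because the first is centered given $(\xi,\xi',e^*)$ and the other two are independent given $\xi$.

Theorem 2 bounds the second moment of the first part by $C(\log N)W^2\mathcal Q$. The summands of the second part are independent given $\xi$, so (A.2) bounds its second moment by $W^2\mathcal Q$.

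For the third part, let $e\notin\mathcal B$. Since $(1+z)\mathrm e^{-z^2/4}\le\sqrt{2\pi}$ for all $z\ge0$, we have $(1+\zeta_e)\phi(\zeta_e)\le\mathrm e^{-\tau^2/4}=1/N$. Together with (A.9), this gives
$$
\|v_e\|^2\le\frac{C_m^2}{\sigma^2}\,\phi(\zeta_e)^2\Delta_e^2\le\frac{C_m^2}{\sigma^2N}\,p_e\Delta_e^2=\frac{C_m^2}{\sigma^2N}\,\mathbb E[\delta_e^2\mid\xi].
$$
The second moment of the third part is thus at most $N\,\mathbb E\sum_{e\notin\mathcal B}\|v_e\|^2\le(C_m/\sigma)^2\mathcal Q$.

Adding the three bounds and using $(1+\tau)^2=O(\log N)$ proves the inequality. Repetitions with fresh $\xi'$, pools and $e^*$ are independent given $\xi$, which proves the last claim. ∎

*Proof of Proposition 4.* The telescoping identity holds for any set functions $F_i$. Here $\delta_e=(1-2b_e)\Delta_e$, so the estimate is unbiased.

Inequality (A.8) also holds for any set functions. Discard terms with $\rho_i=0$ and take $\lambda_i=\sqrt{\rho_i}$. The hypothesis gives
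$$
G_{ie}(S)\le\sum_j\sqrt{A_{ie}A_{je}\,\rho_j/\rho_i},\qquad I_i(P,P')\le2\sum_{f\in T}A_{if}.
$$
The last bound has mean $2\varepsilon\rho_i$. Hence $\sum_e\mathbb E|E_e(T)|_1^2\le2\cdot54^2\,\varepsilon\,\Gamma(A)$. Also $\sum_e\delta_e^2\le\Gamma(A)$, because $A_{ie}\le\rho_i$. The proof of Theorem 2 now applies with $\Gamma(A)$ in place of $\mathcal Q$ and with $W=C_m/\sigma$. ∎

### A.5 Lower bounds

*Proof of Theorem 5.* In each part we put a prior on simulators and bound the average error. We may therefore condition on the method's internal randomness.

For (a)–(c), form $d$ groups of $q=\lfloor N/d\rfloor$ events, and put $N'=qd\ge N/2$. An event $e$ in group $k$ has margin $\theta_k$ and contributes $x_kb_e$ to the loss, where $x\in\mathbb R^d$ is unknown. Any remaining events have margin $\theta_1$ and contribute zero. At $\theta=0$,
$$
g_{\rm all}=\nabla J_\sigma=\kappa_0\,q\,x,\qquad\kappa_0^2=\frac1{2\pi\sigma^2}.
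$$

For (a) and (b), take $x\sim\mathcal N(0,I_d)$. After $k$ adaptively chosen linear measurements, the posterior is a standard Gaussian on an affine subspace of dimension at least $d-k$. This follows by conditioning on one measurement at a time. Every estimate of $x$ thus has average squared error at least $d-\mathbb Ek$, also when $k$ is chosen adaptively.

*Part (a).* Take $d=2Mn$, and let each loss term collect the contributions of $2M$ groups. A run gives $n$ linear measurements. The average error is at least
$$
\kappa_0^2q^2\,\frac d2=\frac{\kappa_0^2N'^2}{4Mn}.
$$
Different terms share no events, so $\mathcal Q=\sum_ir_i^2\le(N'/n)\,q\|x\|^2$ by Cauchy–Schwarz. The prior mean of $\mathcal Q$ is therefore at most $N'^2/n$. It follows that the error is at least $\kappa_0^2\mathcal Q/(4M)$ with positive prior probability, and hence for some $x\ne0$. Such an $x$ has $\mathcal Q>0$.

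*Part (b).* Take $d=2M$, and give each event its own loss term. The total loss is one linear measurement, so the average error is at least $\kappa_0^2N'^2/(4M)$. A redraw flips a switch with probability $\frac12$, so $\mathcal Q=q\|x\|^2/2$, with prior mean $N'/2$. For some $x\ne0$, the error is therefore at least
$$
\frac{\kappa_0^2N'\mathcal Q}{2M}\ge\frac{N\mathcal Q}{8\pi\sigma^2M}.
$$

*Part (c).* Take $d=2^{M+3}\lceil\log_2(N+1)\rceil$, which is at most $N$ for large $N$. Let $x$ be uniform on $\{0,1\}^d$. Give each event its own term, and list the terms in a hidden uniformly random order that is the same in every run. Then $\mathcal Q\le N/2$.

After $t$ runs, the transcript assigns a word in $\{0,1\}^t$ to each term. Fix a possible transcript, which also fixes the $t$ chosen histories. Its likelihood under $x$ is zero unless those histories produce the observed histogram of words. Otherwise it equals the fraction of orderings that produce the observed list, which does not depend on $x$.

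The posterior is thus uniform on the vectors $x$ consistent with the histogram. So run $t$ updates the posterior only through a histogram that has at most $(N+1)^{2^t}$ values. For the full transcript $Y$, the mutual information in bits satisfies
$$
I(x;Y)\le\sum_{t=1}^M2^t\log_2(N+1)\le d/4.
$$

Let $\bar x_k=\mathbb E[x_k\mid Y]$. Pinsker's inequality and the independence of the $x_k$ give
$$
2\sum_k\mathbb E\big(\bar x_k-\tfrac12\big)^2\le\sum_kI(x_k;Y)\le I(x;Y).
$$
Since $\operatorname{Var}(x_k\mid Y)=\frac14-(\bar x_k-\frac12)^2$, the expected posterior variances sum to at least $d/8$. The average error is at least $\kappa_0^2q^2d/8\ge\kappa_0^2N^2/(32d)$. The claim follows from $d=O(\sqrt N\log N)$.

*Part (d).* Take one parameter and margins $m_e=\theta-\sigma$ at $\theta=0$, so that every switch is off in the base run. Let $\ell_e=x_e\mathbf 1[b=\chi_e]$. Then $g_{\rm hard}=\kappa_\sigma(\sigma)\sum_ex_e$, the matrix $A$ is diagonal with entries $|x_e|$, and $\Gamma(A)=\|x\|^2$.

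Put $x_e=\gamma_0+\gamma_e$, with all $\gamma$'s independent standard normals. Then $\mathbb E\,\Gamma(A)=2N$. Each run reveals at most one $x_e$, so after $M$ runs the posterior variance of $\gamma_0$ is at least $1/(M+1)$. The posterior variance of $\sum_ex_e$ is therefore at least
$$
\frac{(N-M)^2}{M+1}\ge\frac{N^2}{8M}.
$$
For some $x\ne0$, the error is at least $\kappa_\sigma(\sigma)^2N\,\Gamma(A)/(16M)$. ∎
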